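# Blind Guessing Is Nearly Optimal for Downward-Closed Agent Architectures, under Nonuniform Exponential-Time Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent's architecture often limits the sets of actions that a policy may use. Planning under such limits is NP-hard in general, but this does not say how hard it is for a given architecture, or how much a larger machine would help. We compare planners with a blind procedure that guesses a set of actions without looking at the environment and then solves an ordinary Markov decision problem. We consider architectures on $m$ actions that are closed under dropping actions, and planners whose worst-case cost is an overhead $T$ times a fixed polynomial in the size of the environment.

Under a nonuniform Exponential Time Hypothesis, for every such architecture, any planner can be replaced by $(mT)^{O(\log^3 m)}$ blind guesses on a machine $O(\log m)$ times larger. Under the strong form of the hypothesis, we obtain sharp exponents in three cases. For architectures made of sufficiently many identical modules, blind guessing is optimal. For linear utilization constraints with no spare capacity, enumerating the maximal realizable action sets is optimal. For a fixed number of utilization constraints with spare capacity, the exponent is the value of an explicit convex program, up to an additive change in capacity of twice the benchmark agent's capacity.

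## 1 Introduction

An agent can follow a policy only if the policy fits on its hardware. In the real-time architecture CIRCA [16], for example, every action that appears in a policy must be given a place in a control cycle. A driver who must keep checking whether to brake has less time to check whether to change lanes, however rarely either action is taken. The designer must therefore choose which actions to load as well as when to execute them. In the terms of Russell and Subramanian [19], the designer seeks a *bounded-optimal* program. Their weaker notion of *asymptotic* bounded optimality lets the designer use a somewhat larger machine than the one whose performance is to be matched.

Dolgov and Durfee [6] asked how the difficulty of finding such programs depends on the architecture. They showed that planning with linear constraints on the utilization of actions is NP-complete, and gave an integer program that later became a basis for resource allocation among agents [7]. They also considered *opaque* architectures, known only through a realizability test, where an exhaustive search may be needed just to discover what is realizable.

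These results leave the complexity of a particular architecture open. An NP-hardness reduction chooses its own constraints, and an oracle argument hides the constraints from the planner. In practice, an architecture is fixed long before the agent's missions are known, and the designer can study it at leisure. We would like to know how much such study can achieve.

One method is always available. Prepare a list of loadable action sets such that every set the benchmark agent could load is contained in one of them. When an environment arrives, solve one unconstrained problem for each entry. We call this method *blind*, because it chooses action sets without regard to transitions or rewards.

The contribution of this work is to show that, in the worst case, little better is possible. Our results concern architectures that are closed under dropping actions. The lower bounds assume the nonuniform hypotheses ETH and SETH stated in section 2.3. They bound the *overhead* $T$ of a planner whose cost is $T$ times a fixed polynomial in the size of the environment. In the last three items below, $\varepsilon>0$ is arbitrary, and factors polynomial in the numbers of actions and constraints are omitted.

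- **Arbitrary architectures** (Theorem 4, under ETH). A planner with overhead $T$ can be replaced by $(mT)^{O(\log^3m)}$ blind guesses on $O(\log m)$ copies of its machine, where $m$ is the number of actions.
- **Modular architectures** (Corollary 1, under SETH). If the machines consist of sufficiently many identical modules and the best blind method needs $g$ guesses, then $T\ge g^{1-\varepsilon}$.
- **Utilization constraints with spare capacity** (Theorem 2, under SETH). For a fixed number of constraints, matching capacity $\mathbf w$ with capacity $\mathbf w'$ requires $T\ge e^{(1-\varepsilon)\Lambda}$, where $\Lambda$ is the value of a convex program. With capacity $\mathbf w'+2\mathbf w$, an explicit algorithm needs $e^\Lambda$ guesses.
- **Utilization constraints with no spare capacity** (Theorem 3, under SETH). For every system of constraints with $N$ maximal realizable sets, $T\ge N^{1-\varepsilon}$.

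The closest earlier results concern a bound on the *number* of chosen elements. Finding a smallest subsystem that witnesses a reachability probability is NP-complete even for acyclic Markov chains [9]. Finding a smallest satisfying assignment of a monotone circuit is hard to approximate [1, 5]; see [4] for algorithms. Its parameterized versions are also hard to approximate [10, 15], with SETH-tight running times known for dominating set [14]. Esmer et al. [8] determine the cost of approximate exhaustive search when the objective is available only through an oracle. In our setting the environment is explicit, and the reduction has no control over the constraint. We know of no earlier lower bounds that apply to every architecture in this way.

Several of our tools have precedents. Umans [20] encoded witnesses as small sets to prove inapproximability for circuits that accept monotone sets. Marx [15] used hashing to isolate the elements of a solution inside a monotone circuit. Recovering a string by combining and pruning lists for its halves is a technique from group testing [17]. Section 5.2 adapts Berkowitz's pseudo-complements [3], and section 6 uses the entropy argument of correlation rounding [18].

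Section 2 defines the model, and section 3 describes blind guessing. Section 4 gives the main reduction. Section 5 treats utilization constraints, and section 6 treats arbitrary architectures.

## 2 The Model

### 2.1 Markov Decision Problem

An *environment* $M$ is a finite transient Markov decision problem with rational data, evaluated by expected total reward. Its actions are a free noop and the elements of $\mathcal A=\{1,\dots,m\}$, where $m\ge2$. The *loadout* of a policy is the set of actions in $\mathcal A$ that it executes with positive probability. For any $B\subseteq\mathcal A$, a best policy whose loadout is contained in $B$ can be found in polynomial time by linear programming [13].

Our lower bounds use only *goal environments*. These are acyclic, have one start state, and end in one of two states, *goal* and *fail*. The value of a policy is its probability of reaching the goal. Environments are encoded as tables with fixed-width entries, and $|M|$ is the length of the encoding. Logarithms written $\log$ are in base 2.

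### 2.2 Architectures and Planners

An *architecture* is a nonempty family $\mathcal I$ of subsets of $\mathcal A$ that is closed under taking subsets. A policy is *realizable* in $\mathcal I$ if its loadout belongs to $\mathcal I$. We write $p\mathcal I$ for the family of unions of $p$ members of $\mathcal I$. It describes $p$ copies of the machine, with the actions divided among them.

Fix architectures $\mathcal I\subseteq\mathcal J$. A *planner* receives an environment and returns a policy that is realizable in $\mathcal J$ and is at least as good as every policy realizable in $\mathcal I$. The case $\mathcal J=\mathcal I$ is exact bounded optimality. By evaluating the returned policy, we can solve the following problem, which we call PLAN$(\mathcal I,\mathcal J)$:

> *Given a goal environment, answer yes if some policy realizable in $\mathcal I$ has value 1, and answer no if no policy realizable in $\mathcal J$ has value 1.*

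Either answer is allowed in the remaining case. For $T,c\ge1$, we say that the problem is *$(T,c)$-solvable* if, for every input length $|M|$, it is solved by a Boolean circuit of size at most $T|M|^c$. The circuits may depend on the architectures in any way. Thus, the definition covers deterministic and randomized algorithms that use the results of unlimited preprocessing, with the stored results counted in their cost.

Except in Theorem 3, our hard environments are deterministic. The best value under a given loadout is then 0 or 1, so the bounds also hold for planners that promise only a positive fraction of the optimal value.

### 2.3 Assumptions

Encode a $d$-CNF formula on $n$ variables by one bit for each possible clause. We use the following circuit versions of the hypotheses of Impagliazzo and Paturi [12].

- **ETH.** There is a $\delta\in(0,1]$ such that, for all sufficiently large $n$, deciding satisfiability of 3-CNF formulas requires circuits of size at least $2^{\delta n}$.
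- **SETH.** For every $\varepsilon>0$ there is a $d$ such that, for all sufficiently large $n$, deciding satisfiability of $d$-CNF formulas requires circuits of size at least $2^{(1-\varepsilon)n}$.

These are stronger than the usual hypotheses about uniform algorithms. They allow us to make statements about individual architectures, including those with no short description.

## 3 Blind Guessing

This section provides the baseline for the rest of the paper.

### 3.1 Algorithm

The *guessing number* $g(\mathcal I,\mathcal J)$ is defined by

$$
\frac1{g(\mathcal I,\mathcal J)}=\max_{D}\ \min_{I\in\mathcal I}\ \Pr_{J\sim D}[I\subseteq J]=\min_{\mu}\ \max_{J\in\mathcal J}\ \Pr_{I\sim\mu}[I\subseteq J], \tag{1}
$$

where $D$ ranges over distributions on $\mathcal J$ and $\mu$ over distributions on $\mathcal I$. The second equality is the minimax theorem.

Draw $\lceil mg\rceil$ sets from an optimal $D$. The probability that some member of $\mathcal I$ lies in none of them is at most $2^me^{-m}<1$. Hence there is a fixed list of this length that covers all of $\mathcal I$. Solving one linear program for each entry and returning the best result gives a planner with overhead $O(mg)$. Linear constraints on expected execution costs can be added to these programs without changing the list.

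### 3.2 Example

Suppose that there are three actions, that the benchmark agent can load one, and that our agent can load two. A random pair contains a given action with probability $2/3$, and the uniform $\mu$ shows that no guess does better. Thus, $g=3/2$. If the agents have $p$ such modules, each with its own three actions, independent guesses succeed with probability at least $(2/3)^p$. The next section shows that, under SETH, no planner improves on the base $3/2$.

## 4 Embedding Satisfiability in an Architecture

### 4.1 Environments from Circuits

Let $\Delta_a$ indicate whether action $a$ is loaded. A *monotone* circuit has inputs, constants, and AND and OR gates of fan-in two. We write $\Phi(B)$ for its value on the indicator vector of $B$.

**Lemma 1** *(a) Every monotone formula $\Phi(\boldsymbol\Delta)$ has a deterministic goal environment, with one nonterminal state per leaf, in which value 1 is attainable with a loadout contained in $B$ if and only if $\Phi(B)=1$.*

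*(b) Every monotone circuit $\Phi(\boldsymbol\Delta)$ has a goal environment, with one nonterminal state per node, in which attaining value 1 with a loadout contained in $B$ implies $\Phi(B)=1$. The converse holds when $B\ne\emptyset$.*

**Proof:** For (a), we build for each subformula an acyclic block with two exits, *yes* and *no*. For $\Delta_a$, the block is one state in which $a$ leads to *yes* and every other action leads to *no*. For a constant, all actions lead to the appropriate exit. For a conjunction, the *yes* exit of the first block enters the second block. For a disjunction, the *no* exit does. By induction, the agent can leave a block by *yes* exactly when its subformula is true on $B$.

For (b), inputs and constants are treated in the same way, with exits *goal* and *fail*. At an AND gate, every action leads to each child with probability $1/2$. At an OR gate, the noop leads to the first child and every other action leads to the second. Both claims follow by induction on the gates. ■

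Environments can therefore evaluate monotone circuits. To simulate negation, define the *code* of a Boolean assignment $z$ to be the array whose entry $(i,\sigma)$ is 1 exactly when $z_i=\sigma$. By De Morgan's laws, any circuit $h$ has a monotone version $h^*$, with the same depth and at most twice the size, that outputs $h(z)$ on the code of $z$.

### 4.2 The Reduction

We call a set of actions drawn from a distribution a *kit*. The reduction needs kits that rarely fit inside any one member of $\mathcal J$, although several of them together often form a member of $\mathcal I$.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. Let $k\ge4$ be a power of two, let $d\ge3$, and let $b$ be an integer with $b\ge b_0(k,d)$ and $2^b\ge2m$. Suppose that $K_1,\dots,K_k$ are independent random kits such that*

$$
\Pr[K_t\subseteq J]\le2^{-b-4}\quad\text{for all } t \text{ and all } J\in\mathcal J, \tag{2}
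$$

$$
\Pr[K_1\cup\dots\cup K_k\in\mathcal I]\ge\theta\ge2^{-kb}. \tag{3}
$$

*If* PLAN$(\mathcal I,\mathcal J)$ *is $(T,c)$-solvable, then satisfiability of $d$-CNF formulas on $n=kb$ variables has circuits of size at most $T\theta^{-1}2^{C_0cb\log k}$.*

**Proof:** The reduction proceeds as follows:

1. Arrange the variables in a binary tree, and charge a kit for every partial assignment at every internal node.
2. Show that each member of $\mathcal J$ can pay for only a few assignments at each node.
3. Build a shallow monotone circuit that recovers these assignments and tests them against the formula.
4. Repeat the construction so that every assignment is paid for, in some copy, by a member of $\mathcal I$.

Throughout, $L=2^b$, and $b$ is large in terms of $k$ and $d$.

*Step 1: Charging kits.* Divide the variables into $k$ blocks of size $b$, placed at the leaves of a complete binary tree. Let $S_t$ be the set of variables below node $t$, and number the internal nodes $1,\dots,k-1$.

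For each internal node $t$, independently choose a table of $L^3$ independent copies of $K_t$ and a uniformly random polynomial of degree less than $L$ over $\mathrm{GF}(2^n)$. Given an assignment $z$ to $S_t$, pad it with zeros to $n$ bits, evaluate the polynomial, and use the first $3b$ bits of the result as an index into the table. Call the selected entry $K_t(z)$. The indices of any $L$ distinct assignments are independent and uniform.

For a set of actions $B$, define *survivors* from the leaves upward. At a leaf, all $L$ assignments survive. At an internal node $t$, a *candidate* is the concatenation of a survivor from each child. A candidate $z$ survives if $K_t(z)\subseteq B$.

*Step 2: Few assignments survive.* Call the random choices *sound* if, for every $J\in\mathcal J$, every node has at most $L$ survivors.

Fix $J$ and an internal node $t$. By (eq. 2), the expected number of table entries contained in $J$ is at most $L^2/16$. By the Chernoff bound, this number exceeds $L^2/8$ with probability at most $e^{-L^2/48}\le2^{-L}$.

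Now fix a table for which the number is at most $L^2/8$, and fix choices below $t$ for which each child has at most $L$ survivors. There are at most $L^2$ candidates, and they do not depend on the polynomial at $t$. The probability that at least $L$ of them survive is at most

$$
\binom{L^2}{L}\Big(\frac1{8L}\Big)^L\le\Big(\frac e8\Big)^L\le2^{-L}.
$$

Considering a lowest node with too many survivors, and summing over $t$ and $J$, we obtain

$$
\Pr[\text{the choices are not sound}]\le2k\cdot2^{m-L}\le2k\cdot2^{-L/2}. \tag{4}
$$

*Step 3: Recovering the survivors.* Let $F$ be the field with $L^5$ elements. For $y\in F$ and an assignment $z$ to $S_t$, define the fingerprint

$$
f_y(z)=\sum_{i\in S_t}z_iy^i .
$$

The fingerprint of a concatenation is the sum of the fingerprints of its parts.

For each $y$, we build wires $X_t(v,i,\sigma)$, where $v\in F$, $i\in S_t$ and $\sigma\in\{0,1\}$. Their intended meaning is that some survivor $z$ at $t$ has $f_y(z)=v$ and $z_i=\sigma$. At the leaves, they are the constants with this meaning. Put $E_t(v)=X_t(v,i,0)\vee X_t(v,i,1)$, where $i$ is the first variable of $S_t$.

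Let $t$ have children $t'$ and $t''$. For $i\in S_{t'}$, set

$$
Y_t(v,i,\sigma)=\bigvee_{v'\in F}\big(X_{t'}(v',i,\sigma)\wedge E_{t''}(v-v')\big),
$$

and proceed symmetrically for $i\in S_{t''}$. Let $h_{t,a}(z)$ be a circuit that tests whether $a\notin K_t(z)$, and set

$$
X_t(v,i,\sigma)=Y_t(v,i,\sigma)\wedge\bigwedge_{a\in\mathcal A}\Big(\Delta_a\vee h_{t,a}^*\big(Y_t(v,\cdot,\cdot)\big)\Big). \tag{5}
$$

Finally, for a $d$-CNF formula $\varphi$, define

$$
\Phi=\bigwedge_{y\in F}\ \bigvee_{v\in F}\Big(E_{\rm root}(v)\wedge\varphi^*\big(X_{\rm root}(v,\cdot,\cdot)\big)\Big), \tag{6}
$$

where each conjunct uses the wires for its own $y$. We verify three properties of $\Phi$.

*First, if $z$ satisfies $\varphi$ and $B$ contains $K_t(z|_{S_t})$ for every internal $t$, then $\Phi(B)=1$.* Fix any $y$, and write $v_t=f_y(z|_{S_t})$. We claim that $X_t(v_t,i,z_i)=1$ for all $t$ and all $i\in S_t$. This holds at the leaves. If it holds at the children of $t$, then $Y_t(v_t,\cdot,\cdot)$ is entrywise at least the code of $z|_{S_t}$. By monotonicity, $h^*_{t,a}$ outputs 1 for every $a$ outside $K_t(z|_{S_t})$, while $\Delta_a=1$ for every $a$ inside it. The claim follows from (eq. 5). Monotonicity of $\varphi^*$ now makes the conjunct for $y$ true.

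*Second, if the choices are sound and $\varphi$ is unsatisfiable, then $\Phi(J)=0$ for every $J\in\mathcal J$.* Fix $J$. Each internal node has at most $L^2$ candidates, and two distinct candidates have equal fingerprints for at most $n$ values of $y$. Since $knL^4<L^5$, some $y$ separates all the candidates at every internal node.

For this $y$, every wire has its intended meaning. Indeed, suppose that this is so at the children of $t$. Then $Y_t(v,\cdot,\cdot)$ is the code of the unique candidate with fingerprint $v$, if there is one, and is zero otherwise. In the former case, (eq. 5) retains the code exactly when the candidate survives. In the latter case it outputs zero. At the root, therefore, $E_{\rm root}(v)=1$ only if $X_{\rm root}(v,\cdot,\cdot)$ is the code of an assignment. No assignment satisfies $\varphi$, so the conjunct for $y$ is false.

*Third, $\Phi$ has depth $O(b\log k)$, with an absolute implied constant.* In $\mathrm{GF}(2^n)$, each map $z\mapsto z^{2^i}$ is linear over $\mathrm{GF}(2)$ and multiplication is bilinear, so both have depth $O(\log n)$. Each term of a polynomial of degree less than $2^b$ is a product of a constant and at most $b$ such powers. Summing the terms gives depth $O(b+\log^2n)=O(b)$. Each bit of a table entry is a function of $3b$ index bits, and so has depth $O(b)$. Thus, $h_{t,a}$ has depth $O(b)$. Since $\log|F|=5b$ and $\log m\le b$, each of the $\log k$ levels adds depth $O(b)$.

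To implement $\varphi^*$, include every possible clause, in disjunction with a constant that is 1 when the clause is absent from $\varphi$. This has depth $O(d\log n)=O(b)$, which proves the third property.

Unfold $\Phi$ into a formula and apply Lemma 1(a). We obtain a deterministic environment of length $2^{O(b\log k)}$. The formula $\varphi$ enters only through constants, so each bit of the encoding depends on at most one bit of $\varphi$.

*Step 4: Repetition.* Say that the random choices *serve* an assignment $z$ if $\bigcup_tK_t(z|_{S_t})\in\mathcal I$. For fixed $z$, these kits are independent and have the distributions of $K_1,\dots,K_{k-1}$. By (eq. 3) and closure under subsets, $z$ is served with probability at least $\theta$.

Make $R=\lceil(n+1)/\theta\rceil$ independent copies of the construction. The probability that some assignment is served by no copy is at most $2^ne^{-(n+1)}<1/2$. By (eq. 4), the probability that some copy is unsound is at most $(n+2)2^n\cdot2k\cdot2^{-L/2}<1/2$. We can therefore fix $R$ sound copies that together serve every assignment. These copies do not depend on $\varphi$.

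If $\varphi$ is satisfiable, the first property makes at least one of the $R$ environments a yes instance. If it is not, the second property makes all of them no instances. The disjunction of $R$ circuits for PLAN$(\mathcal I,\mathcal J)$ thus decides satisfiability, within the stated size. ■

### 4.3 Complexity of Composite Architectures

Lemma 2 applies directly when the benchmark machine can be divided into parts.

**Theorem 1** *Assume SETH. For every $c\ge1$ and $\varepsilon\in(0,1)$ there are constants $p_0$ and $C$ such that the following holds. Let $p\ge p_0$, and let $\mathcal I_1,\dots,\mathcal I_p$ be architectures such that $I_1\cup\dots\cup I_p\in\mathcal I$ whenever $I_j\in\mathcal I_j$ for all $j$. Suppose that $g(\mathcal I_j,\mathcal J)\ge G>0$ for all $j$. If* PLAN$(\mathcal I,\mathcal J)$ *is $(T,c)$-solvable, then*

$$
T\ge G^{(1-\varepsilon)p}/m^C .
$$

**Proof:** We may assume $G\ge1$. Choose a power of two $k\ge4$ with $C_0c\log k\le\varepsilon k/4$, and take the clause width $d$ that SETH provides for $\varepsilon/4$. Put

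$$
p_0=\lceil2k/\varepsilon\rceil,\qquad \ell=\lfloor p/k\rfloor,\qquad b=\lfloor\ell\log G\rfloor-4 .
$$

Then

$$
kb\ge(p-k)\log G-5k\ge(1-\varepsilon/2)\,p\log G-5k. \tag{7}
$$

If $b$ is too small for Lemma 2 or for the bound in SETH, then $b\le\log m+O(1)$. In that case (eq. 7) gives $G^{(1-\varepsilon)p}\le m^{O(1)}$, and there is nothing to prove.

Otherwise, (eq. 1) gives for each $j$ a random member of $\mathcal I_j$ that lies in any fixed $J\in\mathcal J$ with probability at most $1/G$. Draw these independently, form $k$ disjoint groups of $\ell$ of them, and let $K_t$ be the union of group $t$. Then (eq. 2) holds, and (eq. 3) holds with $\theta=1$. Lemma 2 and SETH give $T\,2^{\varepsilon kb/4}\ge2^{(1-\varepsilon/4)kb}$. By (eq. 7), $T\ge2^{-5k}G^{(1-\varepsilon)p}$. ■

Say that $(\mathcal I,\mathcal J)$ consists of $p$ *identical modules* if $\mathcal A$ is divided into $p$ blocks, each carrying a copy of one pair $\mathcal I_0\subseteq\mathcal J_0$, and a set is realizable exactly when its part in every block is realizable. The pair $(\mathcal I_0,\mathcal J_0)$ is arbitrary.

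**Corollary 1** *Assume SETH, and take $c,\varepsilon,p_0,C$ as in Theorem 1. If $(\mathcal I,\mathcal J)$ consists of at least $p_0$ identical modules and* PLAN$(\mathcal I,\mathcal J)$ *is $(T,c)$-solvable, then $T\ge g(\mathcal I,\mathcal J)^{1-\varepsilon}/m^C$.*

**Proof:** Let $G=g(\mathcal I_0,\mathcal J_0)$, and let $\mathcal I_j$ be the copy of $\mathcal I_0$ in block $j$. Restricting guesses to that block shows that $g(\mathcal I_j,\mathcal J)\ge G$. Guessing independently in the $p$ blocks shows that $g(\mathcal I,\mathcal J)\le G^p$. Now apply Theorem 1. ■

## 5 Action Utilization Costs

We now turn to the linear constraints of [6]. Each action has a vector $\mathbf u_a\in\mathbb R_{\ge0}^r$ of utilization costs, incurred once if the action is loaded. A vector $\mathbf w$ of positive capacities defines the architecture

$$
\mathcal I_{\mathbf w}=\Big\{B\subseteq\mathcal A:\ \sum_{a\in B}\mathbf u_a\le\mathbf w\Big\}.
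$$

### 5.1 Agents with Spare Capacity

Suppose that we must match an agent of capacity $\mathbf w$, and may use capacity $\mathbf w'\ge\mathbf w$. The benchmark agent can use only actions with $\mathbf u_a\le\mathbf w$, and all sums and random choices in this subsection range over those actions. Consider the convex program

$$
\Lambda=\min\ \boldsymbol\lambda\cdot\mathbf w\ \left|\ \begin{array}{l}\sum_a e^{-\boldsymbol\lambda\cdot\mathbf u_a}\,\mathbf u_a\le\mathbf w',\\[2pt] \boldsymbol\lambda\ge0.\end{array}\right. \tag{8}
$$

Every sufficiently large $\boldsymbol\lambda$ is strictly feasible, and the minimum is attained because $\mathbf w$ is positive. Fix a minimizer $\boldsymbol\lambda$.

#### 5.1.1 Algorithm

The vector $\boldsymbol\lambda$ can be read as a price for each kind of capacity. Load each action $a$ independently with probability $e^{-\boldsymbol\lambda\cdot\mathbf u_a}$. If the resulting set exceeds capacity $\mathbf w'+2\mathbf w$, replace it by the empty set. Solve the linear program for the loaded actions, and repeat.

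#### 5.1.2 Complexity

**Theorem 2** *(a) For any $I\in\mathcal I_{\mathbf w}$, each guess of the algorithm contains $I$ with probability at least $e^{-\Lambda}/(m+1)^r$.*

*(b) Assume SETH. For all $r$, $c\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all costs and all capacities $\mathbf w'\ge\mathbf w$, if* PLAN$(\mathcal I_{\mathbf w},\mathcal I_{\mathbf w'})$ *is $(T,c)$-solvable, then $T\ge e^{(1-\varepsilon)\Lambda}/m^C$.*

**Proof:** Rescale the constraints so that $\mathbf w=(1,\dots,1)$. Then $\mathbf u_a\in[0,1]^r$ and $\sum_j\lambda_j=\Lambda$.

(a) All of $I$ is drawn with probability $\exp(-\sum_{a\in I}\boldsymbol\lambda\cdot\mathbf u_a)\ge e^{-\Lambda}$. Let $W_j$ be the utilization of type $j$ of the actions drawn outside $I$. It is independent of this event, is at most $m$, and has mean at most $w'_j$. If $w_j'\ge m$, then $W_j\le w'_j+1$ always. Otherwise, Markov's inequality gives

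$$
\Pr[W_j\le w'_j+1]\ge\frac1{w'_j+1}\ge\frac1{m+1}.
$$

Decreasing events in a product of Bernoulli spaces are positively correlated [11], so all $r$ bounds hold with probability at least $(m+1)^{-r}$. The drawn set then fits in capacity $\mathbf w'+2\mathbf w$.

(b) Let $p$ be the constant $p_0$ of Theorem 1 for $c$ and $\varepsilon/2$. A union of $p$ members of $\mathcal I_{\mathbf w/p}$ belongs to $\mathcal I_{\mathbf w}$. By Theorem 1, it therefore suffices to prove

$$
g(\mathcal I_{\mathbf w/p},\mathcal I_{\mathbf w'})\ge e^{(1-\varepsilon/2)\Lambda/p}/m^{O(1)}, \tag{9}
$$

where implied constants depend on $r$, $c$ and $\varepsilon$. We construct the distribution required by (eq. 1) from the dual of (eq. 8).

Strict feasibility gives Karush–Kuhn–Tucker multipliers $\mathbf y\ge0$. Put $x_a=e^{-\boldsymbol\lambda\cdot\mathbf u_a}(\mathbf y\cdot\mathbf u_a)$ and $Z=\sum_ax_a$. Stationarity and complementary slackness say that

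$$
\sum_ax_a\mathbf u_a\le\mathbf w,\qquad\sum_ax_a(\boldsymbol\lambda\cdot\mathbf u_a)=\Lambda,\qquad Z=\mathbf y\cdot\mathbf w'. \tag{10}
$$

Since $x_a\le\mathbf y\cdot\mathbf u_a$, we have

$$
Z^2\le m\sum_ax_a^2\le m\sum_ax_a(\mathbf y\cdot\mathbf u_a)\le m\,\mathbf y\cdot\mathbf w\le mZ .
$$

Hence $\mathbf y\cdot\mathbf u_a\le Z\le m$ for every $a$.

Set $\zeta=\varepsilon/(4p)$, $s=1/p-\zeta$ and $\beta=\zeta^2/(2r)$. Let $N_a$ be independent Poisson variables with means $sx_a$, and define

$$
K=\{a:N_a>0\},\qquad \mathbf S=\sum_aN_a\mathbf u_a .
$$

For every $J\in\mathcal I_{\mathbf w'}$, the last identity in (eq. 10) gives

$$
\mathbb E\big[\mathbf 1_{K\subseteq J}\,e^{\boldsymbol\lambda\cdot\mathbf S}\big]=\exp\Big(s\sum_{a\in J}\mathbf y\cdot\mathbf u_a-sZ\Big)\le1. \tag{11}
$$

It remains to show that, with constant probability, $\mathbf S$ fits in $\mathbf w/p$ while $\boldsymbol\lambda\cdot\mathbf S$ is large.

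Call an action *large* if some coordinate of $\mathbf u_a$ exceeds $\beta$. By (eq. 10), the large actions have $\sum x_a\le r/\beta$. Whenever $x_a>0$,

$$
x_a(\boldsymbol\lambda\cdot\mathbf u_a)=x_a\ln\frac{\mathbf y\cdot\mathbf u_a}{x_a}\le x_a\ln\frac m{x_a}\le2x_a\ln m+\frac1m .
$$

The last step uses $\ln t\le t$ with $t=1/(mx_a)$. Thus, the large actions contribute at most $Q=(2r/\beta)\ln m+1$ to the second sum in (eq. 10).

Let $\mathcal E$ be the event that no large action is drawn, and that the contribution of the other actions to $\mathbf S$ is within $\zeta$ of its mean in every coordinate. Each coordinate of that contribution has variance at most $\beta$, by (eq. 10). Independence and Chebyshev's inequality give

$$
\Pr[\mathcal E]\ge e^{-r/\beta}\big(1-r\beta/\zeta^2\big)=\tfrac12e^{-r/\beta}.
$$

On $\mathcal E$, we have $\mathbf S\le(s+\zeta)\mathbf w=\mathbf w/p$, so $K\in\mathcal I_{\mathbf w/p}$. Moreover,

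$$
\boldsymbol\lambda\cdot\mathbf S\ge s(\Lambda-Q)-\zeta\Lambda\ge(1-\varepsilon/2)\Lambda/p-Q .
$$

Combining these bounds with (eq. 11), we find that

$$
\Pr[K\subseteq J\mid\mathcal E]\le2e^{r/\beta+Q}\,e^{-(1-\varepsilon/2)\Lambda/p}
$$

for every $J\in\mathcal I_{\mathbf w'}$. Since $Q=O(\log m)$, this proves (eq. 9). ■

For a sequence of architectures with $r$ fixed, the theorem gives a criterion for tractability. If $\Lambda=O(\log m)$, polynomially many guesses suffice at capacity $\mathbf w'+2\mathbf w$. Otherwise, under SETH, there is no polynomial-time planner at capacity $\mathbf w'$.

#### 5.1.3 Example

Suppose that there is one constraint, that every action costs 1, and that $1\le w\le w'\le m$. Then $e^\Lambda=(m/w')^w$. Under SETH, a planner that may load half of all actions still needs overhead about $2^w$ to match an agent that loads only $w$ of them.

Now let half of the actions cost 1 and the rest cost 2, and let $2\le w\le w'=m/2$. The available capacity is a third of the total cost, so loading all actions with equal probability can take about $3^w$ guesses. The constraint in (eq. 8) reads $e^{-\lambda}+2e^{-2\lambda}\le1$, which gives $e^{-\lambda}=1/2$. The algorithm loads cheap actions with probability $1/2$ and expensive ones with probability $1/4$, and needs about $2^w$ guesses.

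### 5.2 Agents without Spare Capacity

When $\mathcal J=\mathcal I$, the guessing number equals the number $N$ of maximal realizable sets, because no guess can contain two of them. In this case we can allow any number of constraints, and the upper and lower bounds apply at the same capacity.

**Theorem 3** *Assume SETH. For every $c\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. If $\mathcal I_{\mathbf w}$ is defined by $r\ge1$ utilization constraints and has $N$ maximal members, and* PLAN$(\mathcal I_{\mathbf w},\mathcal I_{\mathbf w})$ *is $(T,c)$-solvable, then $T\ge N^{1-\varepsilon}/(mr)^C$.*

**Proof:** We may assume that $N$ exceeds a suitable constant. In particular, all maximal sets are nonempty. Define the monotone function

$$
\overline\Delta_a=\bigvee_{j=1}^r\Big[\sum_{a'\ne a}u_{a'}^j\Delta_{a'}>w_j-u_a^j\Big].
$$

Beimel and Weinreb [2] showed that every threshold function with nonnegative weights has a monotone circuit of size polynomial in the number of variables, whatever the weights. Thus, $\overline\Delta_a$ has a monotone circuit of size $rm^{O(1)}$.

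On a realizable set $B$, the function $\overline\Delta_a$ says that $B\cup\{a\}$ is not realizable. Hence $\bigwedge_a(\Delta_a\vee\overline\Delta_a)$ tests whether $B$ is maximal. On a maximal set, $\overline\Delta_a=\neg\Delta_a$, so the pair $(\overline{\boldsymbol\Delta},\boldsymbol\Delta)$ is the code of its indicator vector.

Let $n=\lfloor\log N\rfloor\le m$. Under a random linear map $H:\mathrm{GF}(2)^m\to\mathrm{GF}(2)^n$, the expected number of ordered pairs of maximal sets with equal images is at most $N+N^2/2^n\le2N^2/2^n$. By the Cauchy–Schwarz inequality, some $H$ maps the maximal sets onto at least $2^{n-1}$ points. A given point is missed by $n+1$ random translates of this image with probability at most $2^{-n-1}$. We can therefore fix vectors $z_0,\dots,z_n$ whose translates cover $\mathrm{GF}(2)^n$.

Take the clause width $d$ that SETH provides for $\varepsilon$. For a $d$-CNF formula $\varphi$, let $\psi(\boldsymbol\Delta)=\bigvee_i\varphi(H\boldsymbol\Delta+z_i)$, and define

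$$
\Phi=\psi^*(\overline{\boldsymbol\Delta},\boldsymbol\Delta)\wedge\bigwedge_a(\Delta_a\vee\overline\Delta_a).
$$

This monotone circuit has size $(mr)^{O(d)}$, and it accepts some realizable set exactly when $\varphi$ is satisfiable. As before, $\varphi$ can be supplied through constants. Lemma 1(b) now gives circuits for satisfiability of size $T(mr)^{O(cd)}$. By SETH, this is at least $2^{(1-\varepsilon)n}\ge(N/2)^{1-\varepsilon}$. ■

## 6 Opaque Constraints

Finally, we assume nothing about the architectures beyond closure under subsets. Realizability might be decided by a scheduler, by a list of forbidden action combinations, or by an arbitrary table. Such an architecture need not divide into parts, so Theorem 1 does not apply.

### 6.1 Complexity

**Theorem 4** *Assume ETH. For every $c\ge1$ there is a constant $C$ such that, for all architectures $\mathcal I\subseteq\mathcal J$ on $m$ actions, if* PLAN$(\mathcal I,\mathcal J)$ *is $(T,c)$-solvable, then*

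$$
g\big(\mathcal I,\ \lceil3\log m\rceil\,\mathcal J\big)\le(mT)^{C\log^3m}.
$$

The proof rests on an unconditional combinatorial fact. Every pair of architectures either supplies the kits needed by Lemma 2 or admits a good guessing distribution.

**Lemma 3** *Let $\mathcal I\subseteq\mathcal J$ be architectures, let $\ell\ge1$ be an integer, and let $\eta\in(0,1]$. Put $q=\lceil2\log m/\eta\rceil$ and $p=\lceil3\log m\rceil$. At least one of the following holds.*

*(i) There is a distribution $\nu$ on $\mathcal A$ such that $\nu(J)\le1/2$ for all $J\in\mathcal J$, and $\ell$ independent draws from $\nu$ form a member of $\mathcal I$ with probability at least $2^{-\eta\ell}$.*

*(ii) $g(\mathcal I,p\mathcal J)\le(8m^{q\ell})^p$.*

**Proof:** If $\mathcal I=\{\emptyset\}$, then (ii) holds. Suppose otherwise, and suppose that (i) fails. Put $\gamma=m^{-q\ell}/8$. We first show that, for every distribution of a nonempty set $I\in\mathcal I$, some $J\in\mathcal J$ satisfies

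$$
\Pr\big[\,|I\cap J|\ge|I|/4\,\big]\ge\gamma. \tag{12}
$$

Draw $I$, and then draw $a_1,a_2,\dots$ independently and uniformly from $I$. Let $h_t$ be the conditional entropy of $a_{t+1}$ given $a_1,\dots,a_t$. The sequence of actions is exchangeable, so $h_t$ is nonincreasing. It also lies in $[0,\log m]$. Hence some $t\in\{0,\ell,\dots,(q-1)\ell\}$ has $h_t-h_{t+\ell}\le\eta/2$.

For each possible value $z$ of $(a_1,\dots,a_t)$, let $P_z$ be the conditional distribution of the next $\ell$ actions. Its $\ell$ marginals are equal; call their common value $\nu_z$. The chain rule for entropy bounds the average relative entropy:

$$
\mathbb E_z\,D\big(P_z\,\|\,\nu_z^{\otimes\ell}\big)=\ell h_t-\sum_{j=0}^{\ell-1}h_{t+j}\le\eta\ell/2 .
$$

By Markov's inequality, the relative entropy is at most $\eta\ell$ with probability at least $1/2$. There are at most $m^t$ values of $z$, so we can fix one with this property and with probability at least $m^{-t}/2$.

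If $P$ is supported on an event $A$, then $D(P\|P')\ge\log(1/P'(A))$. Every tuple in the support of $P_z$ forms a member of $\mathcal I$. Thus, $\ell$ independent draws from $\nu_z$ form a member of $\mathcal I$ with probability at least $2^{-\eta\ell}$. Since (i) fails, some $J\in\mathcal J$ has

$$
\tfrac12<\nu_z(J)=\mathbb E\big[\,|I\cap J|/|I|\ \big|\ z\,\big].
$$

Given $z$, the fraction $|I\cap J|/|I|$ is therefore at least $1/4$ with probability at least $1/4$. Multiplying by the probability of $z$ proves (eq. 12).

By the minimax theorem, there is one distribution on $\mathcal J$ that covers at least a quarter of any given nonempty member of $\mathcal I$ with probability at least $\gamma$. Take $p$ independent draws from it, and fix $I\in\mathcal I$. After each draw, the uncovered part of $I$ is again a member of $\mathcal I$. With probability at least $\gamma^p$, every draw covers a quarter of what remains. Since $(3/4)^pm<1$, the union of the draws then contains $I$. This proves (ii). ■

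**Proof of Theorem 4:** Let $\delta$ be the constant in ETH, and choose a power of two $k\ge4$ with $C_0c\log k\le\delta k/3$. Let $b\ge4$ be the least integer that is large enough for Lemma 2 with $d=3$, is large enough for the bound in ETH with $n=kb$, and satisfies $2^{\delta kb/3}>T$. Then $b=O(\log(mT))$.

Apply Lemma 3 with $\ell=k(b+4)\le2kb$ and $\eta=\delta/6$. Suppose that (i) holds, and let each of $k$ kits consist of $b+4$ independent draws from $\nu$. Then (eq. 2) holds, and (eq. 3) holds with $\theta=2^{-\delta kb/3}$. Lemma 2 gives circuits for 3-CNF satisfiability of size at most

$$
T\cdot2^{\delta kb/3}\cdot2^{\delta kb/3}<2^{\delta kb},
$$

which contradicts ETH. Hence (ii) holds, and

$$
\log g(\mathcal I,p\mathcal J)\le p\,(3+q\ell\log m)=O\big(\log(mT)\log^3m\big).\qquad■
$$

Together with section 3.1, this classifies architectures up to polylogarithmic factors.

**Corollary 2** *Assume ETH. Let $\mathcal I_m$ be any sequence of architectures, and let $\alpha(m)$ and $\tau(m)$ be positive integers. The following are equivalent, where the polylogarithmic factors may differ between the two statements.*

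*(i) For some fixed $c$ and some $p\le\alpha\operatorname{polylog}m$, the problem* PLAN$(\mathcal I_m,p\mathcal I_m)$ *is $(2^{\tau\operatorname{polylog}m},c)$-solvable.*

*(ii) For some $p\le\alpha\operatorname{polylog}m$, there is a list of at most $2^{\tau\operatorname{polylog}m}$ members of $p\mathcal I_m$ such that every member of $\mathcal I_m$ is contained in one of them.*

### 6.2 Example

Theorem 4 turns counting arguments into computational lower bounds. Fix $\beta>0$. Suppose that $\mathcal I$ has at least $m^{\beta s}$ members, each of size at most $s$, and that the planner may use $\alpha\le m^{\beta/2}$ copies of the machine.

With $p=\lceil3\log m\rceil$, a member of $p\alpha\mathcal I$ has at most $p\alpha s$ elements. It therefore contains at most $(ep\alpha)^s$ members of $\mathcal I$. Taking $\mu$ uniform in (eq. 1) gives $g(\mathcal I,p\alpha\mathcal I)\ge m^{\beta s/3}$ for large $m$. Under ETH, Theorem 4 now implies

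$$
T\ge2^{\Omega(s/\log^2m)}/m .
$$

This bound uses only the number and sizes of the realizable sets.

## 7 Summary

We have related the worst-case cost of planning for a given downward-closed architecture to its guessing number, a quantity that does not involve the environment. Under nonuniform ETH, every planner can be replaced by blind guessing, with a logarithmic loss in machine size and a polylogarithmic loss in the exponent. Under nonuniform SETH, the exponent is sharp for modular architectures and for linear utilization constraints without spare capacity. For a fixed number of utilization constraints with spare capacity, it is given by (eq. 8), up to an additive $2\mathbf w$ in capacity.

We do not know whether the losses in Theorem 4 are necessary. For arbitrary architectures, we show that a list of guesses exists, but do not construct it efficiently. Our results also leave open the corresponding classification for constraints on individual state-action pairs, such as determinism.
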